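\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{theorem}{\textbf{Theorem}}
\theoremstyle{definition}
\newtheorem{example}{\textbf{Example}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\etal}{\textit{et al.}}

\begin{document}

\title{A Short Convergence Proof for Semi-supervised Split Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-supervised Split Federated Learning alternates between training on a server's labeled data and training on its clients' unlabeled data.
For their system SemiSFL, Xu \etal{} bound the smallest expected squared gradient along this process, using five lemmas.
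We give a direct proof that applies one elementary inequality to each iteration and adds up the results.
The original bound is false as printed, and we show by counterexamples that two corrections are needed.
A factor $\eta_1^3$ should be the $\eta_1$ that appears in the original derivation, and for decaying learning rates, $\eta_1H$ should be the sum of the rates.
We prove the corrected theorem with no upper limit on the learning rate, with one error term removed and another halved.
For a small constant learning rate, a few more lines give the bound exactly as printed.
\end{abstract}

\section{Introduction}

Split Federated Learning (SFL) \cite{thapa} lets devices with little computing power take part in training a large model.
Each client runs only the first layers (the \textit{bottom model}), and a server runs the others (the \textit{top model}).
Since clients often have no labels, Xu \etal{} \cite{xu} propose SemiSFL, in which every round consists of $K_s$ supervised iterations on the server and $K_u$ cross-entity iterations on unlabeled client data.
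Their main theorem \cite[Theorem 1]{xu} describes how these two frequencies affect convergence, and it motivates their rule for adapting $K_s$.

The proof in \cite{xu} handles the two stages differently.
It follows the supervised stage iteration by iteration, but treats the whole cross-entity stage as one large update.
That update is compared with a gradient frozen at the start of the stage, which leads to nested sums over clients and iterations and to several decompositions of the error.

We instead follow the average of the client models, a standard device in the analysis of local SGD \cite{stich,yu}.
Both stages then consist of ordinary stochastic steps, and one inequality covers them all.
This paper makes three contributions:
\begin{itemize}
\item We give a short, self-contained proof of the corrected SemiSFL bound, with a smaller error term (Theorem~\ref{thm:main}). It needs no auxiliary lemmas, no case distinctions and no smallness condition on the learning rate.
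\item We sharpen the bound when $L\eta_1(2K_u-1)\le1$, where $L$ is the smoothness constant and $\eta_1$ is the initial learning rate (Theorem~\ref{thm:small}). For constant rates in this range, the printed inequality follows without correction.
\item We give one-dimensional convex examples showing that the printed inequality cannot be proved in general, and that neither correction suffices alone (Section~\ref{sec:examples}).
\end{itemize}

\section{Background and Motivation}

This section recalls the training process and the bound of \cite{xu}, and then explains the idea of the proof.

\subsection{Semi-supervised Split Federated Learning}

A Parameter Server (PS) and $N$ clients minimize
\[
F=f_s+f_u,\qquad f_u=\frac1N\sum_{i=1}^N f_{u,i}
\]
over $\mathbb{R}^d$, where $f_s$ is the supervised loss and $f_{u,i}$ is the unsupervised loss of client $i$.
As in the analysis of \cite{xu}, these are fixed functions of the model, and $F$ has a minimizer $\bw^*$.
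Training starts at $\bw^{1,0}=\bw^0$ and runs for $H$ rounds with learning rates $\eta_1\ge\dots\ge\eta_H>0$.
A bar denotes the average over clients, and $\tilde\nabla$ denotes a mini-batch gradient.
Round $h$ has three parts.

(1) \textbf{\textit{Supervised Training}.}
For $0\le k<K_s$, the PS sets
\[
\bw^{h,k+1}=\bw^{h,k}-\eta_h\tilde\nabla f_s(\bw^{h,k}).
\]

(2) \textbf{\textit{Cross-entity Training}.}
Let $\bz_i^k$ consist of the bottom model of client $i$ and the shared server-side parameters after $k$ iterations, so that $\bz_i^0=\bw^{h,K_s}$.
Put $\bg_i^k=\tilde\nabla f_{u,i}(\bz_i^k)$, and let $P$ be the projection onto the bottom coordinates.
Each bottom model uses its own gradient, while the PS uses the average one:
\begin{equation}\label{eq:update}
\bz_i^{k+1}=\bz_i^k-\eta_h\big(P\bg_i^k+(I-P)\bar\bg^k\big),\quad 0\le k<K_u.
\end{equation}
The appendix of \cite{xu} computes with fully local models.
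This is the case $P=I$, which we cover as well.

(3) \textbf{\textit{Aggregation}.}
The next round starts at $\bw^{h+1,0}=\bar\bz^{K_u}$.

\subsection{The Original Bound}\label{sec:original}

Write $D=F(\bw^0)-F(\bw^*)$ and
\[
m=\min_{1\le h\le H,\ 0\le k\le K_s}\E\norm{\nabla F(\bw^{h,k})}^2 .
\]
Theorem 1 of \cite{xu} asserts, with exponent $r=3$, that
\begin{equation}\label{eq:original}
m\le\frac{2D}{\eta_1HK_s}+\Phi_r,
\end{equation}
where
\begin{align*}
\Phi_r={}&\Big(\frac{L^2(K_u-1)(2K_u-1)\eta_1^2}{3K_s}+\frac{LK_u^2\eta_1^r}{K_s}+1\Big)G_u^2\\
&+\Big(L\eta_1+\frac{2K_u}{K_s}\Big)G_s^2
\end{align*}
and $L,G_s,G_u$ are the constants of Section~\ref{sec:analysis}.
Two corrections are needed.

Firstly, the exponent should be $r=1$.
The next-to-last display in the proof of that theorem contains $LK_u^2\eta_1$, so dividing it by $K_s$ gives $\Phi_1$ and not $\Phi_3$.

Secondly, $\eta_1H$ should be $\sum_h\eta_h$.
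This changes nothing for a constant rate.
A rapidly decaying rate, however, can keep the model far from every stationary point for any number of rounds.

\subsection{Motivation for the Proof}

After $k$ cross-entity iterations, the clients evaluate their gradients at different points.
The resulting error in the mean gradient has norm at most $L\eta_hkG_u$.
The usual way to proceed is to square this estimate \cite{yu}, but the squares add up to order $K_u^3$, whereas \eqref{eq:original} allows only $K_u^2$.
(The same issue arises in \cite{xu}. Step (a) of the last display in the proof of its Lemma 4 bounds the squared norm of a sum of $K_u$ vectors without the required factor $K_u$.)

The error is also a difference of two vectors of norm at most $G_u$.
Multiplying the two estimates bounds its square by $2kL\eta_hG_u^2$, which is linear in $k$.
Smoothness contributes another $L\eta_hG_u^2$ per iteration.
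The coefficient $K_u^2$ in the theorem is then simply
\[
1+3+\dots+(2K_u-1)=K_u^2 .
\]

\section{Convergence Analysis}\label{sec:analysis}

We work under the three assumptions of \cite{xu}.

\begin{assumption}\label{as:smooth}
(Smoothness) The gradients of $F$, $f_s$ and every $f_{u,i}$ are $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:bounded}
(Bounded Gradients) Sample gradients of the supervised and unsupervised losses have norm at most $G_s$ and $G_u$, respectively. By averaging, the same bounds hold for mini-batch and full gradients.
\end{assumption}

\begin{assumption}\label{as:unbiased}
(Unbiasedness) Conditionally on all earlier iterations, $\tilde\nabla f_s$ and $\tilde\nabla f_{u,i}$ have means $\nabla f_s$ and $\nabla f_{u,i}$ at the points where they are evaluated.
\end{assumption}

The display in Assumption 3 of \cite{xu} puts norms inside the expectations.
We have stated unbiasedness in its usual sense, which is what the text of \cite{xu} names and its proof uses.

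\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:smooth}--\ref{as:unbiased}, for all $H,K_s,K_u\ge1$ and all $\eta_1\ge\dots\ge\eta_H>0$,
\begin{equation}\label{eq:main}
m\le\frac{2D}{K_s\sum_{h=1}^H\eta_h}+\Psi,
\end{equation}
where
\[
\Psi=\Big(\frac{LK_u^2\eta_1}{K_s}+1\Big)G_u^2+\Big(L\eta_1+\frac{K_u}{K_s}\Big)G_s^2 .
\]
\end{theorem}

Appendix~\ref{app:main} contains the whole proof.
One obtains $\Psi$ from $\Phi_1$ by deleting the term in $L^2$ and halving $2K_u/K_s$.
Hence $\Psi\le\Phi_1$, and Theorem~\ref{thm:main} implies the corrected bound for every choice of the parameters.
In particular, \eqref{eq:original} holds with $r=1$ for every constant learning rate.

The proof discards a negative term in each cross-entity iteration.
Keeping that term gives more when the rate is small.

\begin{theorem}\label{thm:small}
If in addition $L\eta_1(2K_u-1)\le1$, then \eqref{eq:main} holds with $\Psi$ replaced by
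\[
\Psi_0=G_u^2+\Big(L\eta_1+\frac{K_u}{K_s}\Big)G_s^2 .
\]
\end{theorem}

This is proved in Appendix~\ref{app:small}.
Since $\Psi_0\le\Phi_3$, a constant rate in this range satisfies \eqref{eq:original} exactly as printed.

\section{Counterexamples to the Printed Bound}\label{sec:examples}

The examples below justify the two corrections and are not used in the proofs.
They have exact gradients, so they satisfy either reading of Assumption~\ref{as:unbiased}.
All losses are convex and depend on a single bottom coordinate $w$.
Let $\psi$ be the Huber loss, equal to $w^2/2$ for $|w|\le1$ and to $|w|-1/2$ otherwise.
Its derivative is $1$-Lipschitz and bounded by $1$.

\subsection{Impact of the Exponent}

\begin{example}\label{ex:cycle}
Take $N=K_s=K_u=1$, $f_s=\psi$ and $f_u=21\psi$, so that $L=22$, $G_s=1$ and $G_u=21$.
With $\eta_h=0.1$ and $w^0=1.1$, the model cycles through $1.1,\ 1,\ -1.1,\ -1$.
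Thus $m=22^2=484$.
For $r=3$, the right side of \eqref{eq:original} is $264/H+454.902$, which is smaller than $484$ when $H\ge10$.
\end{example}

Here $L\eta_1(2K_u-1)=2.2$, so the threshold $1$ in Theorem~\ref{thm:small} cannot be raised to $2.2$.
The next example shows that the printed bound also fails at arbitrarily small values of $L\eta_1$.

\begin{example}\label{ex:drift}
Take $N=100$, $f_s=0.03\psi$, $f_{u,i}=\psi$ for $i\le99$, and $f_{u,100}(w)=-w$.
Then $F(w)=1.02\psi(w)-0.01w$ has a minimizer, $L=1.02$, $G_s=0.03$ and $G_u=1$.
For an integer $K\ge100$, let $K_s=K$, $K_u=4K$, $\eta_h=100/K$ and $w^0=4$.

Suppose a round starts at $w\ge4$.
Supervised training lowers $w$ by at most $3$, so its iterates are at least $1$.
In cross-entity training, the first $99$ clients stay nonnegative because $\eta_h\le1$, and the last client gains $400$.
The next round therefore starts at $w\ge4$ again.
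It follows that $m=1.01^2=1.0201$ for all $K$ and $H$.
But $\Phi_3\to1+8(0.03)^2=1.0072$ as $K\to\infty$.
So \eqref{eq:original} fails with $r=3$ when $K$, and then $H$, is chosen large enough.
\end{example}

\subsection{Impact of Learning Rate Decay}

\begin{example}\label{ex:decay}
Take $N=K_u=1$, $K_s=8$, $f_s=\psi$ and $f_u=0$, so that $L=G_s=1$ and $G_u=0$.
Let $\eta_h=2^{-h-1}$ and $w^0=5$.
The model travels a total distance less than $4$, so $m=1$.
For either exponent, the right side of \eqref{eq:original} is $4.5/H+0.5$, which is smaller than $1$ when $H\ge10$.
\end{example}

\section{Related Work}

\subsection{Stochastic Gradient Descent and Local SGD}
Summing a one-step descent inequality is the standard way to analyze nonconvex SGD \cite{ghadimi}.
Ajalloeian and Stich \cite{ajalloeian} do so for biased gradients, and they also use the Huber loss for a counterexample.
Our estimate for a supervised iteration is of this kind and coincides with the one in \cite{xu}.
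Following an auxiliary sequence of iterates is an idea used by Mania \etal{} \cite{mania}.
Stich \cite{stich} applies it to the client average in local SGD and bounds the spread of the clients by a second moment, as we do.
The closest argument to ours is that of Yu \etal{} \cite{yu}, who follow the client average for nonconvex losses with bounded second moments.
Their constant-rate theorem has no server stage, assumes a rate of at most $1/L$, and uses the squared drift estimate.
What we add is an inequality that serves both stages and the linear estimate that produces $K_u^2$ at every learning rate.

\subsection{Federated Learning with Server Data}
Diao \etal{} \cite{diao} alternate supervised server training with unsupervised client training.
Mai \etal{} \cite{mai} analyze alternating server and client SGD for nonconvex losses.
They do not need bounded gradients, but they require the effective step sizes of the two stages to be matched and small.
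The bound considered here allows arbitrary $K_s$, $K_u$ and $\eta_1$.

\subsection{Split Federated Learning}
Thapa \etal{} \cite{thapa} introduce SFL.
Huang \etal{} \cite{huang} analyze updates of the form \eqref{eq:update} for strongly convex losses, and Lin \etal{} \cite{lin} treat nonconvex losses.
Neither analysis includes a separate stage on server data.
We know of no proof of the SemiSFL bound other than the argument in \cite{xu}.

\section{Conclusion}
We have derived the corrected SemiSFL bound, with a smaller error term, by summing one inequality along the average model.
The same inequality gives the printed bound for small constant learning rates, and explicit examples show that the printed bound fails in general.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix a round $h$ and write $\eta=\eta_h$.
Consider a step $\bz\mapsto\bz-\eta\bg$, where $\bz$ is determined by the past, $\norm{\bg}\le G$, and $\bg$ has conditional mean $\bv$ given the past.
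Call $c=\frac2\eta\E[F(\bz-\eta\bg)-F(\bz)]$ the \textit{cost} of the step.
For any splitting $\nabla F(\bz)=\bp+\bq$,
\begin{align}
c&\le-2\E\langle\bp+\bq,\bv\rangle+L\eta G^2\nonumber\\
&\le\E\big[\norm{\bp}^2+\norm{\bq-\bv}^2-\norm{\bp+\bv}^2\big]+L\eta G^2 .\label{eq:step}
\end{align}
The first line is the expectation of the smoothness inequality $F(\bz-\eta\bg)\le F(\bz)-\eta\langle\nabla F(\bz),\bg\rangle+\frac{L\eta^2}{2}\norm{\bg}^2$.
The second holds because the bracket equals $\norm{\bq}^2-2\langle\bp+\bq,\bv\rangle$.

\textit{Supervised iterations.}
At $\bz=\bw^{h,k}$, take $\bp=\nabla f_u(\bz)$ and $\bq=\bv=\nabla f_s(\bz)$.
Then $\bp+\bv=\nabla F(\bz)$, so
\begin{equation}\label{eq:sup}
c\le G_u^2-m+L\eta G_s^2 .
\end{equation}

\textit{Cross-entity iterations.}
By \eqref{eq:update}, the average model goes from $\bw^{h,K_s}$ to $\bw^{h+1,0}$ by the steps $\bar\bz^{k+1}=\bar\bz^k-\eta\bar\bg^k$.
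For step $k$ we have $G=G_u$ and $\bv=\frac1N\sum_i\nabla f_{u,i}(\bz_i^k)$, and we take $\bp=\nabla f_s(\bar\bz^k)$ and $\bq=\nabla f_u(\bar\bz^k)$.

Let $\bs_i=\sum_{j<k}\bg_i^j$, so that $\norm{\bs_i}\le kG_u$ and $\bz_i^k-\bar\bz^k=-\eta P(\bs_i-\bar\bs)$.
By Jensen's inequality and smoothness, and since a variance is at most the second moment,
\begin{equation}\label{eq:drift}
\norm{\bq-\bv}^2\le\frac{L^2\eta^2}{N}\sum_{i=1}^N\norm{\bs_i-\bar\bs}^2\le(L\eta kG_u)^2 .
\end{equation}
Also $\norm{\bq-\bv}\le2G_u$.
Multiplying the two bounds on $\norm{\bq-\bv}$ gives $\norm{\bq-\bv}^2\le2kL\eta G_u^2$, and \eqref{eq:step} yields
\begin{equation}\label{eq:cross}
c\le G_s^2+(2k+1)L\eta G_u^2 .
\end{equation}

\textit{Summation.}
Add \eqref{eq:sup} over the $K_s$ supervised iterations and \eqref{eq:cross} over $0\le k<K_u$.
Since $\sum_{k<K_u}(2k+1)=K_u^2$ and $\eta\le\eta_1$,
\[
2\E\big[F(\bw^{h+1,0})-F(\bw^{h,0})\big]\le\eta_hK_s(\Psi-m).
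\]
Summing over $h$ and using $F\ge F(\bw^*)$ gives $-2D\le K_s(\Psi-m)\sum_h\eta_h$, which is \eqref{eq:main}.
\hfill$\square$

\section{Proof of Theorem \ref{thm:small}}\label{app:small}

We may assume $m\ge G_u^2$, since otherwise $m\le\Psi_0$.
Use the notation of cross-entity step $k$ above, and put $x=L\eta$.
The hypothesis gives $2xk\le1$.
By \eqref{eq:drift} and $\norm{\bar\bz^k-\bar\bz^0}\le\eta kG_u$,
\[
\norm{\bp+\bv-\nabla F(\bar\bz^0)}\le\norm{\bv-\bq}+L\norm{\bar\bz^k-\bar\bz^0}\le2xkG_u .
\]
The point $\bar\bz^0=\bw^{h,K_s}$ occurs in the definition of $m$, so $\E\norm{\nabla F(\bar\bz^0)}^2\ge G_u^2$.
Minkowski's inequality therefore gives $\E\norm{\bp+\bv}^2\ge(1-2xk)^2G_u^2$.
Inserting this and \eqref{eq:drift} into \eqref{eq:step},
\begin{align*}
c&\le G_s^2+\big(x^2k^2-(1-2xk)^2+x\big)G_u^2\\
&\le G_s^2+\big((4k+1)x-1\big)G_u^2 .
\end{align*}
Over $0\le k<K_u$, the coefficients of $G_u^2$ in the last line add up to $K_u\big((2K_u-1)x-1\big)\le0$.
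The cross-entity stage thus costs at most $K_uG_s^2$, and the summation in Appendix~\ref{app:main} gives \eqref{eq:main} with $\Psi_0$ in place of $\Psi$.
\hfill$\square$

\end{document}
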